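# Curvature Conditions for Error Bounds and Martingale Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosch, Jourani and Henrion obtained a linear error bound for a parametric lower semicontinuous inequality in a Banach space by excluding almost stationary points outside the solution set. We show that such points may be present, provided that the function bends down there along directions from a bounded set $H$ whose martingale type $p$ constant is finite. The bending has order $p\in(1,2]$ and a rate tied to the residual. The Banach space is arbitrary. Finiteness of the constant is also necessary for the criterion to be valid. In particular, all directions can be used exactly when the space has an equivalent $p$-uniformly smooth norm. For $p=2$ and constant thresholds we determine the best possible error bound. We deduce a converse to a theorem of Borwein and Preiss and, under an index condition, a square-root error bound for abnormal constraint systems with finite-dimensional range.

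**Key Words.** Error bounds, Second-order condition, Martingale type, Variational principle.

**AMS Classification.** 49J52, 90C31, 46B20.

## 1. Introduction

Let $X$ be a Banach space, $U$ a metric space and $f\colon X\times U\to\mathbb R\cup\{+\infty\}$ a function that is lower semicontinuous in $x$. Denote by $S(u)$ the set of solutions of

$$f(x,u)\le 0. \tag{1}$$

A linear *error bound* for (1) is an estimate

$$d(x,S(u))\le a\max(0,f(x,u)) \tag{2}$$

valid for $(x,u)$ near a given solution and $f(x,u)$ small.

Bosch, Jourani and Henrion [5, Theorem 2] proved (2) assuming that, for some $r>0$, zero is not an $\varepsilon$-Fréchet subgradient of $f(\cdot,u)$ at any nearby nonsolution for any $\varepsilon<r$. This is a lower bound on the slope. Criteria of this kind are developed in [3], [6] and [14] and unified by Cuong and Kruger [7]. The slope does not distinguish a local minimum from a saddle point or a maximum, although only the first can trap a descent.

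Second-order conditions make this distinction, and have been used to obtain square-root error bounds. Huang and Ng [13] treated continuous Gâteaux differentiable functions. Wu and Ye [17] treated lower semicontinuous functions on Hilbert spaces; see also [15]. He and Sun [12] extended the result of [17] to certain non-Hilbert spaces and gave different conditions for general ones. Second-order conditions for smooth parametric systems in finite dimensions appear in [10]. To our knowledge, the spaces in which a pointwise second-order condition suffices have not been identified.

To a bounded set $H\subset X$ of directions and an exponent $p\in(1,2]$ we attach a martingale constant $\tau(H)$. Our results are as follows.

- Let $\tau(H)<\infty$. Suppose that at each nearby nonsolution either the slope is at least $r$, or $f$ bends down along $H$ to order $p$ with coefficient at least $s^pf^{1-p}$. Then (2) holds with $a=1/r+\tau(H)/s$ (Theorem 4). This contains [5, Theorem 2] in every Banach space.
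- If $\tau(H)=\infty$, the criterion is false, even for concave Lipschitz functions with infinite bending at every point (Theorem 9).
- For $p=2$ and constant thresholds, the best error bound is the value of a martingale control problem (Theorems 7 and 10). For $p=2$ the constant $a$ above is optimal within a factor of five. We do not claim optimal constants for $p<2$.

The sufficiency proof combines the iteration of Borwein and Preiss [4] with the supremum over martingales used in Pisier's renorming theorem [16]. Using a smooth variational principle for error bounds is an idea of the earlier work, see [17]. The necessity proof restricts the supremum to the tails of one finite martingale, so that an optimal first step exists.

Section 2 contains the definitions and the variational principle. Section 3 gives the error bounds and Section 4 shows that they are sharp. Section 5 contains the applications.

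## 2. Notation and Preliminaries

Spaces are real, $B(x,\delta)$ is a closed ball and $B_X=B(0,1)$. We write $t_+=\max(0,t)$ and $d(x,\emptyset)=+\infty$. If $f(x)$ is finite, then

$$\partial^\varepsilon f(x)=\Big\{x^*\in X^*:\ \liminf_{v\to0}\frac{f(x+v)-f(x)-\langle x^*,v\rangle}{\|v\|}\ge-\varepsilon\Big\}.$$

For the indicator function of a closed set $C$ these are the $\varepsilon$-normals to $C$. The cone $N_{\rm F}(C,x)$ consists of the weak-star limits of sequences of $\varepsilon_n$-normals at points $x_n\in C$, with $x_n\to x$ and $\varepsilon_n\to0$.

Fix $p\in(1,2]$ and a bounded set $H\subset X$ containing a nonzero vector.

Given $r,b>0$, a point $x$ with $f(x)$ finite is called *$(r,b)$-stationary* if there are $r'\in(0,r)$, $b'\in(0,b)$, $\delta>0$ and $x^*\in X^*$ with $\|x^*\|\le r'$ such that

$$f(x+v+th)\ge f(x)-r'\|v\|+t\langle x^*,h\rangle-b'|t|^p \tag{3}$$

whenever $\|v\|\le\delta$, $|t|\le\delta$ and $h\in H$. The property persists if $r$ or $b$ is increased. Taking $t=0$ gives $0\in\partial^{r'}f(x)$. Taking $v=0$ gives

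$$f(x+th)+f(x-th)\ge 2f(x)-2b'|t|^p. \tag{4}$$

Thus either a large slope or a sufficiently negative second difference excludes stationarity.

A *step* is a real random variable $\xi$ of mean zero with exactly two values $\alpha<0<\beta$. We define *$H$-martingales* $M$ and their costs $c(M)$ recursively. The trivial one is $0$, with $c(0)=0$. Given $h\in H$, a step $\xi$, and $H$-martingales $M_-,M_+$ independent of $\xi$, we form

$$M=\xi h+M_{\operatorname{sgn}\xi},\qquad c(M)=\mathbb E\big(|\xi|^p+c(M_{\operatorname{sgn}\xi})\big).$$

Each $H$-martingale is considered together with the finite tree that defines it. Its *tails* are $M$ itself and the tails of $M_\pm$. For $\lambda\ne0$, $\lambda M$ is an $H$-martingale of cost $|\lambda|^pc(M)$. Put

$$\tau=\tau(H)=\sup_{c(M)>0}\frac{\mathbb E\|M\|}{c(M)^{1/p}}\in(0,+\infty].$$

A norm is *$p$-uniformly smooth* if $\|x+h\|+\|x-h\|\le2+C\|h\|^p$ for some $C$, all unit vectors $x$ and all $h$. By [16], a space with an equivalent norm of this kind satisfies $\mathbb E\|\sum d_k\|^p\le C'\sum\mathbb E\|d_k\|^p$ for some $C'$ and all finite martingale difference sequences. Its unit ball therefore has finite $\tau$.

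Consequently, in any Banach space, $\tau(H)<\infty$ whenever $H$ lies in a bounded linear image of such a ball. This includes all bounded finite-dimensional sets. For $X=L^1[0,1]$ and $H=B_{L^q}$, we have $\tau(H)<\infty$ exactly when $q\ge p$. Indeed, steps $\pm1$ along the $n$ functions $n^{1/q}1_{[(i-1)/n,\,i/n]}$ give $\|M\|_1=n^{1/q}$ and $c(M)=n$.

Let $\mathcal C(\mu,\kappa)$ be the class of $\mu$-Lipschitz functions $\Phi\colon X\to\mathbb R$ such that

$$\mathbb E\,\Phi(y+\xi h)\le\Phi(y)+\kappa\,\mathbb E|\xi|^p \tag{5}$$

for all $y\in X$, $h\in H$ and steps $\xi$. Both parameters add when functions are added.

**Lemma 1.** (i) *If $\Phi\in\mathcal C(\mu,\kappa)$ and $z\in X$, there is $x^*$ with $\|x^*\|\le\mu$ such that*
$$\Phi(z+th)\le\Phi(z)-t\langle x^*,h\rangle+\kappa|t|^p\qquad(t\in\mathbb R,\ h\in H).$$

(ii) *If $\psi$ is $\mu$-Lipschitz and the function $y\mapsto\sup_M\{\mathbb E\psi(y+M)-\kappa c(M)\}$ is finite, then this function belongs to $\mathcal C(\mu,\kappa)$.*

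(iii) *Let $\tau<\infty$, $K>0$ and $\theta_K=\sup_{m\ge0}(\tau m-Km^p)$. There is an even convex $W_K\in\mathcal C(1,K)$ with $W_K(0)=0$ and $W_K\ge(\|\cdot\|-\theta_K)_+$.*

*Proof.* (i) Put $V=-\Phi$. Clarke's derivative
$$V^\circ(z;e)=\limsup_{y\to z,\ \varepsilon\downarrow0}\frac{V(y+\varepsilon e)-V(y)}{\varepsilon}$$
is sublinear in $e$ and at most $\mu\|e\|$. Choose a linear functional $x^*\le V^\circ(z;\cdot)$. Let $e=th$ with $t\neq0$. Apply (5) at $y+\varepsilon e$ to the step with values $t$ and $-\varepsilon t$. After rearranging,
$$\frac{V(y+\varepsilon e)-V(y)}{\varepsilon}\le V(y+\varepsilon e+e)-V(y+\varepsilon e)+\kappa(1+\varepsilon^{p-1})|t|^p.$$
Hence $t\langle x^*,h\rangle\le V(z+th)-V(z)+\kappa|t|^p$.

(ii) Call the function $\Phi$. It is $\mu$-Lipschitz. For $M=\xi h+M_{\operatorname{sgn}\xi}$ we have
$$\mathbb E\big(\psi(y+\xi h+M_{\operatorname{sgn}\xi})-\kappa c(M_{\operatorname{sgn}\xi})\big)\le\Phi(y)+\kappa\,\mathbb E|\xi|^p.$$
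Taking suprema over $M_-$ and $M_+$ gives (5).

(iii) The function $V(y)=\sup_M\{\mathbb E\|y+M\|-Kc(M)\}$ is even and convex, and $\|y\|\le V(y)\le\|y\|+\theta_K$. Take $W_K=V-V(0)$ and use (ii). □

**Proposition 2.** *Suppose $\tau<\infty$. Let $f$ be lower semicontinuous and finite at $x$. Let $\Phi\in\mathcal C(\mu,\kappa)$, with $f+\Phi$ bounded below. If $r>\mu$ and $b>\kappa$, then $f$ has an $(r,b)$-stationary point $z$ with $(f+\Phi)(z)\le(f+\Phi)(x)$.*

*Proof.* Since $\theta_K\to0$ as $K\to\infty$, we can choose $K_n$ with $\theta_{K_n}\le2^{-n}$. Choose $\varepsilon_n>0$ so that
$$r'=\mu+\sum\varepsilon_n<r,\qquad b'=\kappa+\sum\varepsilon_nK_n<b.$$
Set $x_0=x$ and $F_1=f+\Phi$. For $n\ge1$, select $x_n$ and define $F_{n+1}$ by
$$F_n(x_n)\le\min\{F_n(x_{n-1}),\ \inf F_n+2^{-n}\varepsilon_n\},\qquad F_{n+1}=F_n+\varepsilon_nW_{K_n}(\cdot-x_n).$$
The functions $F_n$ increase and the numbers $F_n(x_n)$ decrease. For $m>n$,
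$$F_n(x_m)+\varepsilon_nW_{K_n}(x_m-x_n)\le F_m(x_m)\le\inf F_n+2^{-n}\varepsilon_n.$$
Thus $\|x_m-x_n\|\le2^{1-n}$, and $(x_n)$ converges to a point $z$.

We have $F:=\sup F_n=f+\widetilde\Phi$ with $\widetilde\Phi\in\mathcal C(r',b')$. By lower semicontinuity,
$$F_n(z)\le\lim_mF_m(x_m)\le\inf F$$
for every $n$. Hence $z$ minimizes $F$, and $(f+\Phi)(z)\le F_1(x_1)\le F_1(x)$. Finally,
$$f(z+v+th)\ge f(z)-r'\|v\|-\big(\widetilde\Phi(z+th)-\widetilde\Phi(z)\big),$$
so Lemma 1(i) gives (3). □

We will apply this to $f_+$. If $f(z)>0$, then $f=f_+$ near $z$, so stationarity at $z$ means the same for both functions.

**Proposition 3.** *Suppose $\tau<\infty$. Let $f$ be lower semicontinuous, $S=\{f\le0\}$, $0<f(x)<\infty$, $r,b>0$ and*
$$\rho=\frac{f(x)}r+\tau\Big(\frac{f(x)}b\Big)^{1/p}.$$
*If every $(r,b)$-stationary point $z\in B(x,\rho)$ with $0<f(z)\le f(x)$ satisfies $f(z)\ge r\,d(z,S)$, then $d(x,S)\le\rho$.*

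*Proof.* Put $\ell=f(x)$, $m=(\ell/b)^{1/p}$ and $K=\tau m^{1-p}/p$. The supremum defining $\theta_K$ is attained at $m$, so $\theta_K=\tau m-K\ell/b$. Define $\mu$ by $1/\mu=1/r+K/b$. Then
$$\mu<r,\qquad \mu K<b,\qquad \ell/\mu+\theta_K=\rho.$$
Apply Proposition 2 to $f_+$ and $\Phi=\mu W_K(\cdot-x)$. We obtain an $(r,b)$-stationary point $z$ of $f_+$ with
$$f_+(z)+\mu(\|z-x\|-\theta_K)_+\le\ell.$$
Thus $z\in B(x,\rho)$ and $f(z)\le\ell$. Whether or not $z\in S$, we have $f_+(z)\ge r\,d(z,S)$. Therefore
$$\mu\,d(x,S)\le\mu\|z-x\|+f_+(z)\le\ell+\mu\theta_K=\mu\rho.\qquad □$$

## 3. Error Bounds Using Curvature

We return to system (1). The following is the main result.

**Theorem 4.** *Let $\tau(H)<\infty$, $(\bar x,\bar u)\in X\times U$ and $r,s,\delta>0$. Suppose that, whenever*
$$x\in B(\bar x,\delta),\quad u\in B(\bar u,\delta),\quad 0<f(x,u)\le\delta,\quad f(x,u)<r\,d(x,S(u)), \tag{6}$$
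*the point $x$ is not $(r,\,s^pf(x,u)^{1-p})$-stationary for $f(\cdot,u)$. Then, with $a=1/r+\tau(H)/s$,*
$$d(x,S(u))\le a\,f(x,u)_+$$
*for all $x\in B(\bar x,\delta/2)$ and $u\in B(\bar u,\delta)$ with $f(x,u)\le\min\{\delta,\delta/(2a)\}$.*

*Proof.* We may assume $\ell=f(x,u)>0$. Put $b=s^p\ell^{1-p}$. The radius in Proposition 3 is then $\rho=a\ell\le\delta/2$.

Let $z\in B(x,\rho)$ be $(r,b)$-stationary for $f(\cdot,u)$, with $0<f(z,u)\le\ell$. Since $b\le s^pf(z,u)^{1-p}$, the hypothesis forces $f(z,u)\ge r\,d(z,S(u))$. Proposition 3 applies. □

**Remark 5.** The hypothesis of [5, Theorem 2] implies ours for every $H$ and $s$, with $\delta=r$. Taking $H$ to be a single vector and letting $s\to\infty$ recovers that theorem with the constant $1/r$.

The last restriction in (6) is of the kind used in [7]. It makes the hypothesis formally necessary as well, because (6) is void for small $r$ and $\delta$ when (2) holds. In practice $d(x,S(u))$ is unknown and this restriction is dropped. The gain over [5] and [7] lies in the test made at each point.

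For example, consider on $\mathbb R^2$ the function
$$f(x_1,x_2)=\begin{cases}x_1^2-x_2^2/x_1^2&\text{if }|x_2|<x_1^2,\\0&\text{otherwise.}\end{cases}$$
Its gradient at $(x_1,0)$ is $(2x_1,0)$, so the hypothesis of [5] fails at the origin. Take $p=2$ and $H=\{(0,1)\}$. At a nonsolution with $|x_2|\ge x_1^2/2$ we have $|\partial_2f|\ge1$. At the other nonsolutions we have $-\frac12\partial_2^2f=x_1^{-2}\ge1/(4f)$. Theorem 4 applies with $r=1$ and $s=1/2$. Composition with a bounded linear surjection gives such an example in every Banach space of dimension at least two.

Proposition 3 also gives global bounds. The first of them extends [5, Theorem 5].

**Corollary 6.** *Let $\tau<\infty$, let $f$ be lower semicontinuous on $X$, and let $S=\{f\le0\}$.*

(i) *If no $x\notin S$ is $(r,s^pf(x)^{1-p})$-stationary, then $d(\cdot,S)\le(1/r+\tau/s)f_+$.*

(ii) *If no $x\notin S$ is $(r,b)$-stationary, then $d(\cdot,S)\le f_+/r+\tau(f_+/b)^{1/p}$.*

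For constant thresholds $r,b$ there is a more precise estimate. For $R>0$ put
$$\Psi(R)=\inf_M\big\{r\,\mathbb E(R-\|M\|)_++b\,c(M)\big\}.$$

**Theorem 7.** *Let $\tau<\infty$. Suppose that $f$ is lower semicontinuous, is positive on the open ball of radius $R$ about $x$, and has no $(r,b)$-stationary point in that ball. Then $f(x)\ge\Psi(R)$.*

*Proof.* Put $V(y)=\inf_M\{r\,\mathbb E(R-\|y+M\|)_++b\,c(M)\}$. Then $0\le V\le r(R-\|\cdot\|)_+$, and $-V\in\mathcal C(r,b)$ by Lemma 1(ii).

Suppose that $f(x)<\lambda V(0)$ for some $\lambda\in(0,1)$. Proposition 2, with $\Phi=-\lambda V(\cdot-x)$, gives an $(r,b)$-stationary point $z$ of $f_+$ with $f_+(z)<\lambda V(z-x)$. This forces $\|z-x\|<R$, a contradiction. □

In a Hilbert space with $p=2$ and $H=B_X$, we have $\mathbb E\|M\|\le c(M)^{1/2}$, with equality for one symmetric step along a unit vector. Jensen's inequality then gives
$$\Psi(R)=\begin{cases}bR^2&\text{if }R\le r/(2b),\\ rR-r^2/(4b)&\text{otherwise.}\end{cases}$$

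## 4. Necessity of the Martingale Condition

All the counterexamples come from one construction.

**Lemma 8.** *Let $\psi\colon X\to\mathbb R$ be even and Lipschitz, let $K>0$, and let $M$ be an $H$-martingale. Write $\psi_N(x)=\mathbb E\psi(x+N)-Kc(N)$. There is a family $\mathcal N=-\mathcal N$ of $H$-martingales, containing $0$ and $M$, such that*
$$\phi(x)=\max_{N\in\mathcal N}\psi_N(x)$$
*is attained for every $x$. At each $x$ with $\phi(x)>\psi(x)$, one of the directions $h$ used by $M$ satisfies the following:*

(i) *$\mathbb E\phi(x+\xi h)\ge\phi(x)+K\,\mathbb E|\xi|^p$ for some step $\xi$.*

(ii) *If $p=2$, then $\phi(x+th)+\phi(x-th)\ge2\phi(x)+2Kt^2$ for all small $t$.*

*Proof.* For $p<2$, let $\mathcal N$ be the finite family of tails of $\pm M$. If $\phi(x)>\psi(x)$, the maximum is attained at a nontrivial $N=\xi h+N_{\operatorname{sgn}\xi}$. Then
$$\phi(x)=\mathbb E\,\psi_{N_{\operatorname{sgn}\xi}}(x+\xi h)-K\,\mathbb E|\xi|^p\le\mathbb E\phi(x+\xi h)-K\,\mathbb E|\xi|^p.$$

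For $p=2$ we enlarge the family. If a nontrivial tail $N$ has a first step with values $\alpha<0<\beta$, we add the martingales $N^t$, $\alpha<t<\beta$, obtained by changing these values to $\alpha-t$ and $\beta-t$. They satisfy
$$\psi_{N^t}(y+th)=\frac{\beta-t}{\beta-\alpha}\psi_{N_-}(y+\alpha h)+\frac{t-\alpha}{\beta-\alpha}\psi_{N_+}(y+\beta h)-K(t-\alpha)(\beta-t). \tag{7}$$
For fixed $x$, the function $t\mapsto\psi_{N^t}(x)$ extends continuously to $[\alpha,\beta]$, with end values $\psi_{N_\pm}(x)$. The maximum is therefore attained, and (i) follows as before.

If $\phi(x)>\psi(x)$, the maximum is attained at some $N^{t_0}$ with $t_0$ interior, since every nontrivial tail $N$ equals $N^0$. Put $y=x-t_0h$. The right side of (7) is a quadratic polynomial in $t$ with leading coefficient $K$. It is at most $\phi(y+th)$ on $(\alpha,\beta)$, with equality at $t_0$. This proves (ii). □

The function $\phi$ is even and has the same Lipschitz bound as $\psi$. If $\psi=\|\cdot\|$, it is also convex, so $\phi\ge\phi(0)\ge\psi_M(0)$. In this case (i) and (ii) apply whenever

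$$\|x\|<\mathbb E\|M\|-Kc(M). \tag{8}$$

**Theorem 9.** *Suppose $\tau(H)=\infty$. There is a convex $1$-Lipschitz function $\phi$ with $\phi(0)=0$ such that, for every $x\in X$,*
$$\limsup_{t\to0}\ \sup_{h\in H}\frac{\phi(x+th)+\phi(x-th)-2\phi(x)}{|t|^p}=+\infty. \tag{9}$$
*Consequently, $f(x,u)=u(1-\phi(x))$, with $U=[0,1]$, satisfies the nonstationarity hypothesis of Theorem 4 at $(0,0)$ for all $r,s,\delta$. Nevertheless $f(0,u)=u$ and $d(0,S(u))\ge1$ for every $u>0$.*

*Proof.* By scaling, there are $H$-martingales $M_n$ with $c(M_n)=1$ and $\mathbb E\|M_n\|\ge n+4^n$. Let $\phi_n$ be given by Lemma 8 for $M_n$, $\psi=\|\cdot\|$ and $K=4^n$. Put
$$\phi=\sum_{n\ge1}2^{-n}(\phi_n-\phi_n(0)).$$

Fix $x$ and $n>\|x\|$. By (8), Lemma 8(i) provides a direction $h_n$ and a step $\xi$. Take a subgradient $x_n^*$ of $\phi_n$ at $x$, and set
$$\Delta(t)=\phi_n(x+th_n)-\phi_n(x)-t\langle x_n^*,h_n\rangle\ge0.$$
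Since $\mathbb E\Delta(\xi)\ge4^n\mathbb E|\xi|^p$, some value $t_n\neq0$ of $\xi$ satisfies $\Delta(t_n)\ge4^n|t_n|^p$. Thus
$$4^n|t_n|^p\le\phi_n(x+t_nh_n)+\phi_n(x-t_nh_n)-2\phi_n(x)\le2|t_n|\,\|h_n\|.$$
As $p>1$ and $H$ is bounded, $t_n\to0$. The other terms of the series have nonnegative second differences. The quotient in (9) is therefore at least $2^n$ at $t=t_n$.

For $u>0$, (9) contradicts (4) at every point. For $u=0$ every point is a solution. Finally, $\phi<1$ on the open unit ball. □

**Theorem 10.** *Let $p=2$.*

(i) *For all $r,b,R,\eta>0$ there is an $r$-Lipschitz function $f$ that is positive exactly on $\{\|x\|<R\}$, has no $(r,b)$-stationary point there, and satisfies $f(0)<\Psi(R)+\eta$. Thus Theorem 7 is optimal.*

(ii) *In Theorem 4, $a$ cannot be replaced by any number smaller than $\max\{1/r,\tau/(4s)\}$. This maximum is at least $a/5$.*

*Proof.* (i) Choose $M$ with $r\,\mathbb E(R-\|M\|)_++b\,c(M)<\Psi(R)+\eta$. Apply Lemma 8 with $\psi=-r(R-\|\cdot\|)_+$ and $K=b$, and put $f=-\phi$. Then $0\le f\le-\psi$ and $f(0)<\Psi(R)+\eta$. The maximum is attained and nontrivial martingales have positive cost, so $f>0$ on the open ball.

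At a point of this ball where $f=-\psi$, an outward radial move decreases $f$ at rate at least $r$. At the other points, Lemma 8(ii) contradicts (4).

(ii) Let $0<\sigma<\tau$. Choose $M$ with $\mathbb E\|M\|=2$ and $c(M)\le4/\sigma^2$. Apply Lemma 8 with $\psi=\|\cdot\|$ and $K=\sigma^2/4$. Then (8) holds on the open unit ball. With $\mu=2s/\sigma$, put
$$F(x)=\Big(\min\big\{\mu(2+\phi(0)-\phi(x)),\ r(1-\|x\|)\big\}\Big)_+.$$
This function is positive exactly on the open unit ball. At a point of this ball where the second term is active, $F$ decreases at rate at least $r$. Where the first term is active, $F\ge\mu$ and hence $\mu K=s^2/\mu\ge s^2/F$. By Lemma 8(ii), no nonsolution is $(r,s^2/F)$-stationary.

The same holds for $f(x,u)=uF(x/u)$, $0<u\le1$, with $f(\cdot,0)=0$. Here $d(0,S(u))=u$ and $f(0,u)=u\min\{2\mu,r\}$. Any valid constant is therefore at least $\max\{1/r,\sigma/(4s)\}$. Let $\sigma\uparrow\tau$. □

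Smoothness of $f$ does not restore a uniform estimate when $\tau$ is infinite. We use the following case of the Evans–Krylov existence theorem [11, Theorem 17.18]. If $\Omega\subset\mathbb R^d$ is bounded, open and convex, and $L_1,\dots,L_J$ are elliptic operators with constant coefficients and no lower-order terms, then $\min_jL_jw=-3$ has a solution $w\in C^2(\Omega)\cap C(\overline\Omega)$ vanishing on $\partial\Omega$.

**Proposition 11.** *Let $p=2$ and $\tau(B_X)=\infty$. For every $\eta>0$ there is a polynomial $f$ in finitely many continuous linear functionals such that $f(0)<\eta$ and*
$$f(x)>0,\qquad\inf_{h\in B_X}f''(x)(h,h)\le-2\qquad(x\in B_X).$$

*Proof.* Take $K>4/\eta$ and a $B_X$-martingale $M$ with $\mathbb E\|M\|-Kc(M)\ge1$. Choose a norming functional for each value of $M$. Let $Q\colon X\to Y$ be the quotient map by the intersection of their kernels. Then $d=\dim Y<\infty$ and $\|QM\|=\|M\|$.

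Choose $h_1,\dots,h_J\in B_X$, including the directions of $M$, so that $Qh_1,\dots,Qh_d$ is a basis of $Y$. Let $\phi$ be given by Lemma 8 for $QM$, $K$ and the norm of $Y$. Write $\partial_j$ for differentiation along $Qh_j$, and put
$$L_j=\frac12\partial_j^2+\frac1{2d}\sum_{i\le d}\partial_i^2.$$
Let $w$ solve the problem above in the open unit ball $\Omega$ of $Y$. At each point some $\partial_i^2w$ is at most $-3$. Hence $w$ has no interior minimum, and $w>0$ in $\Omega$.

Suppose $w+4\phi/K$ had an interior maximum. At that point, convexity of $\phi$ would give $\partial_i^2w\le0$ for all $i$, and Lemma 8(ii) would give $\partial_j^2w\le-8$ for some $j$. Then $L_jw\le-4$, which is impossible. Since $\phi$ is $1$-Lipschitz, it follows that $w(0)\le4/K<\eta$.

The function $y\mapsto w(0.9y)$ is $C^2$ near $\overline\Omega$ and satisfies the required inequalities strictly. Approximate it in $C^2(\overline\Omega)$ by a polynomial and compose with $Q$. □

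## 5. Applications

### 5.1. *Spaces in Which All Directions Can Be Used*

**Corollary 12.** *Let $X\ne\{0\}$, $p\in(1,2]$ and $H=B_X$. The following are equivalent:*

(a) *$X$ has an equivalent $p$-uniformly smooth norm.*

(b) *$\tau(B_X)<\infty$.*

(c) *For every system (1) with $f(\bar x,\bar u)=0$, the nonstationarity hypothesis of Theorem 4 implies a local error bound (2) with some constant.*

(d) *Every Lipschitz convex function $\phi$ on $X$ has a point $z$ at which $\phi(z+h)+\phi(z-h)-2\phi(z)=O(\|h\|^p)$ as $h\to0$.*

The implication (a) ⟹ (d) is due to Borwein and Preiss [4]; for $p=2$ see also Fabian [8]. Converses of smooth variational principles, under assumptions on the perturbation throughout the space, appear in [9]. We are not aware of an earlier proof that the one-point property (d) implies (a).

*Proof.* We recalled (a) ⟹ (b) in Section 2. Theorem 4 gives (b) ⟹ (c). By Theorem 9, each of (c) and (d) implies (b).

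For (b) ⟹ (d), apply Proposition 2 at $0$ to $f=(1+\phi(0)-\phi)_+$ and $\Phi=\mu W_K$. The resulting point satisfies $\|z\|\le1/\mu+\theta_K$. For large $\mu$ and $K$ we have $f(z)>0$, and (4) gives (d).

For (b) ⟹ (a), let $N$ be the Minkowski functional of $\{W_1\le1\}$. It is an equivalent norm, and $N\le\max(1,W_1)$ by convexity. Let $N(x)=1$, so that $W_1(x)=1$ and $\|x\|\le1+\theta_1$. Lemma 1(i) gives $y^*$ with $\|y^*\|\le1$ and
$$W_1(x+k)\le1+\langle y^*,k\rangle+\|k\|^p\qquad(k\in X).$$
Since $W_1((1+\varepsilon)x)\ge1+\varepsilon$ for $\varepsilon>0$, we have $\langle y^*,x\rangle\ge1$.

For $\|h\|\le1/2$, write $h=\alpha x+k$ with $k\in\ker y^*$. Then $|\alpha|\le\|h\|$, $\|k\|\le(2+\theta_1)\|h\|$ and
$$N(x\pm h)=(1\pm\alpha)\,N\Big(x\pm\frac{k}{1\pm\alpha}\Big)\le1\pm\alpha+2\|k\|^p.$$
Adding these inequalities proves the required estimate. For larger $h$ it follows from the triangle inequality. □

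### 5.2. *Abnormal Constraint Systems*

Let $X$ and $Y$ be Banach spaces, and let $C\subset X$ and $D\subset\mathbb R^m$ be closed. Consider the system

$$x\in C\quad\text{and}\quad g(x,y,u)\in D, \tag{10}$$

with solution set $S(u)\subset X\times Y$. The variable $y$ is unconstrained. Theorem 7 of [5] requires that (10) have no nonzero abnormal multiplier. We allow such multipliers under an index condition, and obtain the exponent $1/2$.

The index condition comes from the openness theorems for smooth mappings in [1, Chapter 20]. Square-root regularity of smooth mappings is studied in [2]. Here $C$ and $D$ are arbitrary closed sets and the estimate is uniform in $u$.

**Theorem 13.** *Suppose that:*

(i) *$\bar w=(\bar x,\bar y,\bar u)$ solves (10), and $g$ is continuous.*

(ii) *Near $\bar w$, $g$ is Fréchet differentiable in $(x,y)$ and twice Fréchet differentiable in $y$, and these derivatives are continuous at $\bar w$.*

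*Put $A=D_yg(\bar w)$ and $k=m-\operatorname{rank}A$. Then $(\beta)\Longrightarrow(\alpha)$, where*

($\alpha$) *there is $a>0$ such that $d((x,y),S(u))\le a\,d(g(x,y,u),D)^{1/2}$ for all $(x,y,u)$ near $\bar w$ with $x\in C$;*

($\beta$) *for every nonzero $\lambda\in N_{\rm F}(D,g(\bar w))$ with $-\lambda\circ D_xg(\bar w)\in N_{\rm F}(C,\bar x)$ and $\lambda\circ A=0$, the form $\lambda\circ D^2_{yy}g(\bar w)$ is negative definite on some $k$-dimensional subspace of $\ker A$.*

*Proof.* Let $f=d(g,D)$ when $x\in C$, and $f=+\infty$ otherwise. For $w=(x,y,u)$ with $0<f(w)<\infty$, choose a Euclidean nearest point $q(w)\in D$ to $g(w)$, and put $\lambda(w)=(g(w)-q(w))/f(w)$.

Let $\Lambda$ be the set of limits of $\lambda(w_n)$ along such sequences $w_n\to\bar w$ with $0\in\partial^{\varepsilon_n}_{(x,y)}f(w_n)$ and $\varepsilon_n\to0$. A diagonal argument shows that $\Lambda$ is compact. If it is empty, Theorem 4 and Remark 5 give a linear bound, so assume that it is nonempty.

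On $C\times Y$ we have $f(\cdot,u_n)\le|g(\cdot,u_n)-q(w_n)|$, with equality at $(x_n,y_n)$. Differentiating the right side shows that $-\lambda(w_n)\circ D_xg(w_n)$ is an $\varepsilon_n$-normal to $C$ at $x_n$, and that $\|\lambda(w_n)\circ D_yg(w_n)\|\le\varepsilon_n$. Also, $\lambda(w_n)$ is a Fréchet normal to $D$ at $q(w_n)$, and $q(w_n)\to g(\bar w)$. Hence $(\beta)$ applies to every $\lambda\in\Lambda$.

Negative definiteness on a fixed finite-dimensional subspace is an open condition in $\lambda$. Finitely many subspaces $V_1,\dots,V_J$ therefore serve for all of $\Lambda$. Let $V_0$ be a complement of $\ker A$, so that $\dim V_0=m-k$. Take $p=2$ and $H=\{0\}\times B_L$, where $L=V_0+\dots+V_J$. Then $\tau(H)<\infty$.

We claim that, for some $r>0$, no nonsolution near $\bar w$ is $(r,r)$-stationary. Otherwise there are $(1/n,1/n)$-stationary nonsolutions $w_n\to\bar w$. We may assume that $\lambda_n=\lambda(w_n)\to\lambda\in\Lambda$. Let $V_j$ serve for $\lambda$.

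Since $\dim(V_0\oplus V_j)=m$, there are unit vectors $h_n\in V_0\oplus V_j$ with
$$D_yg(w_n)h_n\in\mathbb R\lambda_n. \tag{11}$$
Along a subsequence $h_n\to h$. From $Ah\in\mathbb R\lambda$ and $\lambda\circ A=0$ we get $Ah=0$, so $h\in V_j$.

Put $\psi_n(t)=|g(x_n,y_n+th_n,u_n)-q(w_n)|$. By (11), the curvature of the Euclidean norm does not contribute to $\psi_n''(0)$. Using (4), we obtain
$$\langle\lambda_n,D^2_{yy}g(w_n)(h_n,h_n)\rangle=\psi_n''(0)\ge-2/n.$$
In the limit this contradicts negative definiteness on $V_j$, and the claim follows.

Proposition 3 now gives $d((x,y),S(u))\le f/r+\tau(H)\sqrt{f/r}$ at the points near $\bar w$ with $x\in C$. This proves $(\alpha)$. □

In general, $k$ cannot be replaced by $k-1$. Take $D=\{0\}\subset\mathbb R^2$ and
$$g(y,u)=\big(y_1^2-y_2^2+u_1y_1+u_2,\ \ 2y_1y_2-u_1y_2\big)$$
at the origin. Here $k=2$, and every nonzero multiplier gives a form with one negative direction. For $u_1>0$ and $u_2=u_1^2/4+\varepsilon$ with $\varepsilon>0$, the residual at $(-u_1/2,0)$ is $\varepsilon$. Every solution has $y_1=u_1/2$ and so lies at distance at least $u_1$. Letting $\varepsilon\to0$ contradicts $(\alpha)$.
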